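\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\1{{\bf 1}}
\def\ii{{\bf i}}
\def\A{{\cal A}}
\def\C{{\cal C}}
\def\cL{{\cal L}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\tE{\widetilde{\mathbb E}}
\def\tr{\operatorname{tr}}
\def\cert{\operatorname{cert}}

\begin{document}

\title{The certifiable capacity of a discrete perceptron\\ is the capacity of its box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Stojnic \cite{Sto13} gave upper bounds on the storage capacities of the $\pm1$ and $0/1$ perceptrons and computed the capacity of the box-constrained perceptron. Such bounds say that random patterns probably cannot be stored, but they supply no short proof for the patterns at hand. We determine how many Gaussian patterns are needed before sum-of-squares and semidefinite methods supply one. For every finite weight alphabet and every positive margin, the threshold is exactly the capacity of the box spanned by the alphabet, and it is strictly larger than the true capacity. Above it a linear program proves infeasibility. Below it no sum-of-squares refutation of degree $n^{1/2-o(1)}$ exists. For the $\pm1$ perceptron at zero margin, the threshold is $2$, while the capacity is about $0.833$. Moreover, at every density, no semidefinite relaxation of size $\exp(o(n/\log^2n))$ improves on the box relaxation as a lower bound on the normalized violation of the constraints.

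\vspace*{0.25in} \noindent {\bf Index Terms: Discrete perceptrons; storage capacity; refutation; sum of squares}.

\section{Introduction}

The study of perceptrons with discrete weights began with replica calculations. Gardner and Derrida \cite{GarDer88} obtained the value $4/\pi$ for the zero-margin capacity of the $\pm1$ perceptron and observed that it is too large. Krauth and M\'ezard \cite{KraMez89} corrected it to about $0.833$, and Gutfreund and Stein \cite{GutSte90} treated other alphabets. Stojnic \cite{Sto13} proved that the replica symmetric values for $\pm1$ and $0/1$ weights are upper bounds. He also found the exact capacity when the weights range over an interval, and he connected this exactness with the fact that the resulting problem is solvable in polynomial time. The Krauth--M\'ezard value has since been established \cite{DinSun19,Hua24,Shm26}.

The computational contrast drawn in \cite{Sto13} has two sides. Below capacity one wants to find the weights, and this has received much attention, see \cite{KimRoc98,LSZ25,ZhaLi26}. Above capacity one wants to prove that no weights exist. One way is to let the weights range over the box and solve a linear program. This discards discreteness altogether. It is natural to expect that a method which uses the equations $x_i^2=1$ does better, and perhaps reaches the bounds of \cite{Sto13}.

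We show that two broad families of such methods do no better. Theorem \ref{thm:sos} says that the box capacity is the sharp threshold for sum-of-squares refutation at every degree from $3$ to $n^{1/2-o(1)}$. Theorem \ref{thm:sdp} concerns the least violation $\xi$ of the constraints, which is the central quantity of \cite{Sto13}. It says that no semidefinite relaxation of size $\exp(o(n/\log^2n))$ certifies more about $\xi$ than the box does. Both theorems hold for every finite alphabet. To our knowledge, no lower bound for these methods above the true capacity was known at any nonnegative margin.

The usual route to such a result is to plant a solution without changing the low moments of the data. At a nonnegative margin this is impossible, because the sum of the patterns is then correlated with the solution. We first solve the box problem, and plant only the \emph{rounding error} of its solution. The field of the rounding error can be centered and have the right variance while never being noticeably negative, since a few large positive values can carry the variance. The box solution depends on the patterns, but only through a low-rank part of them, whose effect is repaired by a few reserved weights.

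Section \ref{sec:setup} defines the problem, and Section \ref{sec:known} recalls earlier results. Section \ref{sec:smooth} proves a positivity estimate for matrix polynomials. Section \ref{sec:pseudo} carries out the planting. The two main theorems are derived in Sections \ref{sec:sdp} and \ref{sec:sos}. Section \ref{sec:conc} discusses what remains open.

\section{Refutation as a mathematical problem}
\label{sec:setup}

Fix a margin $\kappa\in\R$ and a finite alphabet $\A\subset[-1,1]$ with least element $a$ and greatest element $b>a$. Let $H$ be an $m\times n$ matrix of independent standard normals, with $m/n\to\alpha\in(0,\infty)$. The storage problem is
\begin{equation}
Hx/\sqrt n\geq\kappa\1,\qquad x\in\A^n.\label{eq:prob}
\end{equation}
It includes the $\pm1$, $0/1$ and digital perceptrons. The \emph{box problem} has $[a,b]$ in place of $\A$.

Call the affine functions $(Hx)_\mu/\sqrt n-\kappa$, $x_i-a$ and $b-x_i$ the \emph{constraints}. A \emph{sum-of-squares refutation of degree $D$} is a polynomial identity
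\begin{equation}
-1=\sum p^2c_1\cdots c_k+\sum_iq_i\prod_{z\in\A}(x_i-z).\label{eq:ref}
\end{equation}
Each term of the first sum is a square times a possibly empty product of constraints, and has degree at most $D$. The coefficients may depend on $H$ in any way and may have any size. By Farkas' lemma, a refutation of degree $1$ exists whenever the box problem is infeasible.

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. For a compact set $\C\subset\R$ put
\[
\xi_\C=\min_{x\in\C^n}\big|(\kappa\1-Hx/\sqrt n)_+\big|,\qquad \xi_{box}=\xi_{[a,b]}.
\]
This is the positive part of the min-max value studied in \cite{Sto13}. Its square is the minimum of
\[
F_H(x,t)=|Hx/\sqrt n-\kappa\1-t|^2
\]
over $x\in\C^n$ and $t\in\R_+^m$. For a linear space $V$ of real functions on $\A^n\times\R^m_+$, define the certified lower bound
\[
\cert_V(H)=\sup\Big\{\gamma:\ F_H-\gamma=\sum_lp_l^2\text{ on }\A^n\times\R_+^m\text{ with all }p_l\in V\Big\}\leq\xi_\A^2 .
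\]
This is the model of semidefinite relaxations used in \cite{LRS15}. A relaxation of size $r$ represents each $(x,t)$ by an $r\times r$ matrix $Z(x,t)\succeq0$, and $H$ enters through the objective. Its dual certificates have the form $F_H-\gamma=\tr(QZ)+\gamma'$ with $Q\succeq0$ and $\gamma'\geq0$. The right side is a sum of squares from the span of $1$ and the entries of $Z^{1/2}$, which has dimension at most $r^2+1$.

The box relaxation fits this model. Let $V_0$ be spanned by $1,x_i,t_\mu,\sqrt{x_i-a},\sqrt{b-x_i},\sqrt{t_\mu}$, and expand $F_H$ around a minimizer over $[a,b]^n\times\R^m_+$. The quadratic term is a sum of squares of affine functions. By optimality, the linear term is a nonnegative combination of $x_i-a$, $b-x_i$ and $t_\mu$. Hence
\begin{equation}
\cert_{V_0}(H)\geq\xi_{box}^2.\label{eq:V0}
\end{equation}

``With high probability'' means with probability tending to $1$ as $n\to\infty$, and $n$ is always large. The constants $C,c>0$ may change from line to line. They may depend on $\A,\alpha,\kappa$ and on the parameter $\eta$ of Section \ref{sec:plant}.

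\section{Known results}
\label{sec:known}

\subsection{Discrete and box-constrained perceptrons}

Let $g,h$ be standard normals and $\Psi(\beta)=\E(\kappa+\sqrt\beta g)_+^2$. Define
\begin{equation}
\alpha_\C(\kappa)=\sup_X\frac{(\E hX)^2}{\Psi(\E X^2)},\qquad\alpha_{box}=\alpha_{[a,b]},\label{eq:alpha}
\end{equation}
where $X$ ranges over $\C$-valued random variables, jointly distributed with $h$, for which $\E hX>0$. For $\C=\{\pm1\}$ and $\{0,1\}$ this is the upper bound of \cite{Sto13}, and for $[-1,1]$ it is the capacity found there. We need general endpoints, so we repeat the argument. It rests on the following comparison.

\begin{theorem}[\cite{Gor88,StoRRD,TOH15}]\label{thm:gordon}
Let ${\bf g},{\bf h}$ be independent standard Gaussian vectors and let $\psi$ be continuous. With $x$ and $\lambda$ ranging over compact sets, put
\[
\Phi=\min_x\max_\lambda\,(\lambda^THx+\psi(x,\lambda)),\qquad
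\phi=\min_x\max_\lambda\,(|x|{\bf g}^T\lambda+|\lambda|{\bf h}^Tx+\psi(x,\lambda)).
\]
Then $\Pr(\Phi<\gamma)\leq2\Pr(\phi\leq\gamma)$. If the sets are convex and $\psi$ is convex-concave, then also $\Pr(\Phi>\gamma)\leq2\Pr(\phi\geq\gamma)$.
\end{theorem}

\begin{lemma}\label{lem:box}
(a) If $\alpha<\alpha_{box}(\kappa)$, then $\xi_{box}=0$ with high probability.

(b) If $\kappa>0$, $\C\in\{\A,[a,b]\}$ and $\alpha>\alpha_\C(\kappa)$, then $\xi_\C\geq c\sqrt n$ with high probability.

(c) If $\kappa>0$, then $\alpha_\A(\kappa)<\alpha_{box}(\kappa)$.
\end{lemma}
\begin{proof}
Write $\xi_\C$ as a min-max over $x\in\C^n$ and $\lambda\geq0$, $|\lambda|\leq1$. The corresponding $\phi$ has the law of
\[
\min_{x\in\C^n}\Big[\big|(\kappa\1+{\bf g}|x|/\sqrt n)_+\big|-{\bf h}^Tx/\sqrt n\Big]_+.
\]
For (a), let $({\bf h}_i,x_i)$ be independent copies of a pair $(h,X)$ whose ratio in (\ref{eq:alpha}) exceeds $\alpha$. The bracket is negative with high probability. Apply Theorem \ref{thm:gordon} with $\gamma\downarrow0$.

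For (b), take ${\bf g},{\bf h}$ to be initial segments of infinite sequences. Almost surely, the empirical laws of $({\bf h}_i,x_i)$ at minimizers are relatively compact in the quadratic Wasserstein metric. Along a convergent subsequence, the bracket divided by $\sqrt n$ tends to $\sqrt{\alpha\Psi(\E X^2)}-\E hX$. This function is continuous and positive on the compact set of laws of $(h,X)$, so it is bounded away from $0$.

For (c), compactness shows that both suprema are attained. Let $X$ be a maximizer for the box. Put $\tau=\Psi/(\Psi'\,\E hX)\in(0,\infty)$, with $\Psi,\Psi'$ evaluated at $\E X^2$, and let $X'$ be the projection of $\tau h$ onto $[a,b]$. Differentiating the ratio in the direction $X'-X$ gives $\E(\tau h-X)(X'-X)\leq0$. The integrand is at least $(X'-X)^2$. So $X=X'$, which takes infinitely many values.
\end{proof}

\subsection{Limits of certification}

Bandeira, Kunisky and Wein \cite{BKW20} used undetectable planting as evidence that certification is hard. Pseudo-calibration \cite{BHKKMP19} turns a planted model into a candidate obstruction to sum-of-squares proofs. We use it with the moment-matching construction of \cite{DKS17}, for which sum-of-squares lower bounds were proved in \cite{GJJPR20,DKPP24}. The closest of these results is that of \cite{GJJPR20}. It gives Boolean pseudo-solutions of polynomial degree whose fields all equal $\pm1$, and so applies to (\ref{eq:prob}) for $\kappa\leq-1$. Venkat \cite{Ven22} studied certification for the two-sided discrepancy problem, using lattice reduction.

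The hard step in pseudo-calibration is positivity of the moment matrix. Low-degree approximation of positive semidefinite matrix functions goes back to \cite{LRS15}, and noise plays a related role in \cite{HKPRSS17}. Exponential lower bounds on semidefinite formulations appear in \cite{KotLin26,BI26}. In particular, \cite{BI26} shows on the cube that a positive semidefinite function, after noise, is close to a low-degree square. Theorem \ref{thm:smooth} is a Gaussian statement of the same kind in dual form. We prove it in full and do not claim the underlying principle.

\subsection{Gaussian analysis}

Let $h_\ii$ be the orthonormal Hermite polynomials, and let $|\ii|$ be the total degree of a multi-index. The \emph{level $k$} part $f^{(k)}$ of a function is its projection onto the $h_\ii$ with $|\ii|=k$. The Ornstein--Uhlenbeck operator $P_\tau f(z)=\E f(e^{-\tau}z+\sqrt{1-e^{-2\tau}}Z)$, with $Z$ standard Gaussian, multiplies level $k$ by $e^{-\tau k}$. By hypercontractivity, a polynomial of degree $k$ satisfies $\|f\|_q\leq(q-1)^{k/2}\|f\|_2$ for $q\geq2$. For $\rho,s>0$ with $\rho^2+s^2=1$, Mehler's kernel
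\begin{equation}
k_\rho(Y,y)=\sum_i\rho^ih_i(Y)h_i(y)=s^{-1}\exp\Big(\frac{Y^2}2-\frac{(Y-\rho y)^2}{2s^2}\Big)\label{eq:mehler}
\end{equation}
is the density of $\rho Y+sZ$ with respect to the standard Gaussian measure. We also need the following.

\begin{theorem}[\cite{Wei79,Epp89}]\label{thm:epp}
Let $1<p<\infty$, and let $z\in{\mathbb C}$ satisfy $|z|<1$ and $|\arg\frac{1-z}{1+z}|\leq\arccos|1-2/p|$. Then $U_zf=\sum_kz^kf^{(k)}$ defines a contraction of Gaussian $L^p$ in every dimension.
\end{theorem}

\section{Positivity after smoothing}
\label{sec:smooth}

In this section all constants are absolute. For $r\times r$ matrix functions on a Gaussian space, put $\langle A,B\rangle=\E\tr(AB^T)$ and let $\|A\|_p$ be the $L^p$ norm of $|A|$. For symmetric $A$, let $A_-\succeq0$ be the pointwise negative part. Then
\begin{equation}
-\langle A,R\rangle\leq\|A_-\|_2\|R\|_2\qquad\text{whenever }R\succeq0.\label{eq:neg}
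\end{equation}
Call a symmetric matrix polynomial $M$ \emph{$T$-positive} if $\langle M,BB^T\rangle\geq0$ for all matrix polynomials $B$ of degree at most $T$. We will show that $P_\epsilon M$ then has an extremely small negative part.

\subsection{Two preliminary lemmas}

For a square-integrable matrix function $S$ and $\tau>0$ define
\[
S^\tau_\ii(z)=\E\big[S(e^{-\tau}z+\sqrt{1-e^{-2\tau}}Z)h_\ii(Z)\big],\qquad
\Gamma_j^\tau(S)=\sum_{|\ii|=j}S^\tau_\ii(S^\tau_\ii)^T\succeq0 .
\]
By Parseval's identity, $\sum_j\Gamma_j^\tau(S)=P_\tau(SS^T)$.

\begin{lemma}\label{lem:gamma}
Let $0<\tau<\tau'$ and $\varpi=(1-e^{-2\tau})/(1-e^{-2\tau'})$. Then $\varpi\geq\tau/\tau'$, and
\[
P_{\tau'-\tau}\Gamma_j^\tau(S)=\sum_l\Pr({\rm Bin}(l,\varpi)=j)\,\Gamma_l^{\tau'}(S),\qquad
\Gamma_j^\tau(S)=(1+e^\tau)^j\,\Gamma_j^{\tau/2}(P_{\tau/2}S).
\]
\end{lemma}
\begin{proof}
The inequality follows from concavity. For $w\in[0,1]$, the sum $\sum_jw^j\Gamma_j^\tau(S)(z)$ equals $\E S(z')S(z'')^T$, where $z',z''$ are noisy copies of $z$ whose noises have correlation $w$. Applying $P_{\tau'-\tau}$ adds a common noise and changes the correlation to $1-\varpi+\varpi w$. Comparing coefficients of $w^j$ gives the first identity. Gaussian integration by parts gives $S_\ii^\tau=(e^{2\tau}-1)^{|\ii|/2}\partial^\ii P_\tau S/\sqrt{\ii!}$, which implies the second.
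\end{proof}

The next proof combines Theorem \ref{thm:epp} with a conformal map, a device used in \cite{EskIva20}.

\begin{lemma}\label{lem:approx}
Let $q\geq2$, $p=2q/(q-1)$ and $0<\tau\leq1$. For every real $f\in L^p$ there is a real polynomial $f_*$ of degree at most $T$ with
\[
\|P_\tau f-f_*\|_p\leq C\tau^{-2}\exp(-c\tau^{1+2/q}T)\|f\|_p .
\]
\end{lemma}
\begin{proof}
By density we may take $f$ to be a polynomial. We have $1-2/p=1/q$. Put $\theta=\frac2\pi\arccos\frac1q\geq1-\frac1q$. The map $\psi(\zeta)=\tanh(\theta\operatorname{artanh}\zeta)$ sends the unit disc into the region of Theorem \ref{thm:epp} and has real Taylor coefficients. Write $U_{\psi(\zeta)}f=\sum_k\zeta^kf_k$. Since $\psi(0)=0$, the polynomial $f_k$ has degree at most $k$. Cauchy's estimate gives $\|f_k\|_p\leq\|f\|_p$.

The solution $\zeta\in(0,1)$ of $\psi(\zeta)=e^{-\tau}$ satisfies $\frac{1-\zeta}{1+\zeta}=\tanh(\tau/2)^{1/\theta}\geq\tau^{1+2/q}/9$. Take $f_*=\sum_{k\leq T}\zeta^kf_k$. The error is at most $\zeta^{T+1}\|f\|_p/(1-\zeta)$.
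\end{proof}

\subsection{Decay of the negative part}

Let $M$ be $T$-positive, with $T\geq2$, and let $0<\epsilon\leq1$ and $q\geq2$. For a small absolute constant $c_1$ set
\[
\Lambda=\lceil\log_2T\rceil,\qquad k_*=\lfloor c_1\epsilon^{1+2/q}T/\Lambda^2\rfloor,\qquad\beta=\sqrt{3/2}.
\]
Assume $k_*\geq1$. Put $\delta=\epsilon/k_*$ and $f(k)=\|(P_{k\delta}M)_-\|_2$. Let $K$ maximize $\beta^kf(k)$ over the integers $0\leq k\leq k_*$. We claim that
\begin{equation}
\beta^Kf(K)\leq Cr^2\epsilon^{-2}\beta^{k_*/2}\|M\|_q.\label{eq:claim}
\end{equation}
Since $f(K)\leq\|M\|_2$, we may assume $K>k_*/2$ and $f(K)>0$. Put $N=(P_{K\delta}M)_-$ and $S=N^{1/2}$. Then
\begin{equation}
f(K)^2=\|N\|_2^2=-\langle M,P_{K\delta}N\rangle,\qquad f(K-k)\leq\beta^kf(K)\quad(0\leq k\leq K).\label{eq:max}
\end{equation}
We split $P_{K\delta}N$ into small positive semidefinite remainders and a part close to a sum of low-degree squares.

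\emph{The first remainder.} Put $W_0=\Gamma_0^\delta(S)=(P_\delta S)^2$ and $R_0=P_\delta N-W_0$. Then $R_0(z)=\frac12\E[(S'-S'')^2\mid z]$, where primes denote values at two conditionally independent noisy copies of $z$. We use
\[
\tr(S'-S'')^4\leq|N'-N''|^2,
\]
a special case of \cite{And88}. To check it, diagonalize $S'-S''$, with eigenvalues $x_i$. The diagonal entries of $N'-N''$ are then $x_i(S'+S'')_{ii}$, and $(S'+S'')_{ii}\geq|x_i|$. By Jensen's inequality,
\[
\|R_0\|_2^2\leq\tfrac14\E|N'-N''|^2=\tfrac12\big(\|N\|_2^2-\|P_\delta N\|_2^2\big).
\]
By (\ref{eq:neg}) and (\ref{eq:max}), $f(K)^2\leq f(K-1)\|P_\delta N\|_2$, so $\|P_\delta N\|_2\geq f(K)/\beta$. Therefore
\begin{equation}
\beta\|R_0\|_2\leq f(K)/2.\label{eq:R0}
\end{equation}

\emph{The other remainders.} For $0\leq i\leq\ell=\lceil\log_2K\rceil$ let
\[
k_i=\min(2^i,K),\qquad J_i=16\Lambda^2(1+1/\Lambda)^ik_i .
\]
Suppose that $W_{i-1}$ is a combination of the $\Gamma_j^{k_{i-1}\delta}(S)$, $j\leq J_{i-1}$, with coefficients in $[0,1]$. By Lemma \ref{lem:gamma}, $P_{(k_i-k_{i-1})\delta}W_{i-1}$ is a combination of the $\Gamma_l^{k_i\delta}(S)$. The coefficient of index $l$ lies between $0$ and $\Pr({\rm Bin}(l,\varpi)\leq J_{i-1})$, where $\varpi\geq k_{i-1}/k_i$. Let $W_i$ collect the terms with $l\leq J_i$ and let $R_i$ collect the rest.

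For $l>J_i$ the binomial has mean at least $(1+1/\Lambda)J_{i-1}$. Chernoff's inequality bounds the coefficient by $\exp(-J_{i-1}/(4\Lambda^2))\leq e^{-2k_i}$. Thus $0\preceq R_i\preceq e^{-2k_i}P_{k_i\delta}N$, and $\|R_i\|_2\leq e^{-2k_i}f(K)$. By construction,
\[
P_{K\delta}N=W_\ell+\sum_{i=0}^\ell P_{(K-k_i)\delta}R_i .
\]
Pair this with $-M$ and use (\ref{eq:neg}), (\ref{eq:max}) and (\ref{eq:R0}). Since $\sum_{k\geq2}(\beta e^{-2})^k<1/4$, we obtain
\begin{equation}
f(K)^2\leq-4\langle M,W_\ell\rangle.\label{eq:W}
\end{equation}

\emph{The main part.} Put $\tau=K\delta/2\in[\epsilon/4,\epsilon/2]$ and $A=P_\tau S$. By Lemma \ref{lem:gamma}, $W_\ell=\sum_{j\leq J_\ell}w_j\Gamma_j^\tau(A)$ with $0\leq w_j\leq4^{J_\ell}$. Apply Lemma \ref{lem:approx} to each entry of $S$, or take $B=0$ if that is better. This gives a matrix polynomial $B$ of degree at most $T$ with
\[
\|A-B\|_p\leq\min(1,\vartheta)\|S\|_p,\qquad\vartheta=Cr\epsilon^{-2}\exp(-c_2\epsilon^{1+2/q}T),
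\]
where $c_2$ does not depend on $c_1$. Each $B_\ii^\tau$ has degree at most $T$, so $\langle M,\Gamma_j^\tau(B)\rangle\geq0$. We have $\sum_\ii|X_\ii^\tau|^2=P_\tau|X|^2$ for every $X$, and $1/q+2/p=1$. The Cauchy--Schwarz and H\"older inequalities therefore give
\[
-\langle M,W_\ell\rangle\leq4^{J_\ell}\|M\|_q\|A-B\|_p(\|A\|_p+\|B\|_p)\leq3\cdot4^{J_\ell}\vartheta\|M\|_q\|S\|_p^2 .
\]
Since $p\leq4$, we have $\|S\|_p^2\leq\|\tr N\|_2\leq\sqrt r f(K)$. Also $K\leq J_\ell\leq16e\,c_1\epsilon^{1+2/q}T$. For small $c_1$, (\ref{eq:W}) now yields $\beta^Kf(K)\leq Cr^2\epsilon^{-2}\|M\|_q$. This proves (\ref{eq:claim}) and leads to the following theorem.

\begin{theorem}\label{thm:smooth}
Let $M$ be a $T$-positive $r\times r$ matrix polynomial, with $T\geq2$. For $0<\epsilon\leq1$ and $q\geq2$,
\[
\|(P_\epsilon M)_-\|_2\leq Cr^2\epsilon^{-2}\exp\big(-c\,\epsilon^{1+2/q}T/\log^2T\big)\,\|M\|_q .
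\]
\end{theorem}
\begin{proof}
If $k_*=0$, the exponential is bounded below and the estimate is trivial. Otherwise combine $f(k_*)\leq\beta^{K-k_*}f(K)$ with (\ref{eq:claim}).
\end{proof}

\section{Pseudo-solutions around a point of the box}
\label{sec:pseudo}

\subsection{Separating the box solution from the patterns}

A \emph{query} chooses a vector $z$, based on the earlier answers, and reveals $Hz$ or $H^Tz$. The list of queries and answers is the \emph{transcript}.

\begin{lemma}\label{lem:sep}
Suppose that $k$ queries have been made, and let $\log^{-4}n\leq\lambda\leq1$. After $O(\log^8n)$ further queries, the transcript determines a point $u\in(a,b)^n$ and the vector $Hu$, and one can write $H=G+\Delta$, with the following properties.

(a) $G$ is a standard Gaussian matrix independent of the transcript, and ${\rm rank}\,\Delta\leq k+O(\log^8n)$.

(b) $(b-u_i)(u_i-a)\geq\lambda(b-a)^2/4$ for all $i$.

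(c) With high probability, $\|H\|,\|G\|,\|\Delta\|\leq C_0\sqrt n$ and $|(\kappa\1-Hu/\sqrt n)_+|\leq\xi_{box}+C_0\lambda\sqrt n$. Here $C_0$ depends only on $\alpha$.
\end{lemma}
\begin{proof}
The function $\frac12|(\kappa\1-Hu/\sqrt n)_+|^2$ is convex in $u$, and its gradient costs two queries. With high probability the gradient is $L$-Lipschitz, where $L=(2+\sqrt\alpha)^2$. Run $l=\lceil\log^8n\rceil$ steps of projected gradient descent on the box with step size $1/L$. The last value exceeds the minimum by at most $L(b-a)^2n/(2l)$ \cite[Theorem 3.1]{BecTeb09}. Move the last iterate a fraction $\lambda$ of the way to the center of the box, call the result $u$, and query $Hu$. This gives (b) and the last bound in (c).

Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the query vectors in $\R^m$ and $\R^n$. Let $H'$ be an independent copy of $H$. Given the transcript, $\Pi H\Pi'$ has the law of $\Pi H'\Pi'$. This is the conditioning argument of \cite{Bol14}: each answer is a linear function of $H$ once the earlier answers are fixed, so the claim follows by induction. Put $G=\Pi H\Pi'+H'-\Pi H'\Pi'$. Its conditional law is standard Gaussian. The rank of $\Delta=(H-H')-\Pi(H-H')\Pi'$ is at most the number of queries, and $\|\Delta\|\leq\|H\|+\|G\|$.
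\end{proof}

\subsection{Probabilistic analysis of the planted rounding error}
\label{sec:plant}

We condition on the transcript, so that $u$ is fixed. Fix $\eta\in(0,1)$. Let $\nu$ be the law on $\{-\eta,1/\eta\}$ with mean $0$. Its variance is $1$. Let $\omega=(x,Y)$ have independent coordinates, where $x_i\in\{a,b\}$ has mean $u_i$ and $Y_1,\dots,Y_m$ have law $\nu$. Put
\[
v=x-u,\qquad\sigma^2=\E|v|^2/n\leq1,\qquad y=Gv/|v|,\qquad e=Gv/\sqrt n-\sigma Y.
\]
We want a functional that behaves like an expectation over $\omega$ and under which $e$ is small.

Let $\Omega$ be a set of $\omega$, chosen independently of $G$, that has probability at least $1/2$ and on which
\begin{equation}
\big||v|^2-\sigma^2n\big|\leq4\sqrt n.\label{eq:norm}
\end{equation}
By Chebyshev's inequality, (\ref{eq:norm}) alone has probability at least $3/4$. Assume that
\begin{equation}
\sigma^2\geq\log^{-5}n,\qquad n^{-1/3}\leq s\leq\tfrac12,\qquad q\geq2,\qquad2\leq T\leq c_0(\sigma^2/q)^6n,\label{eq:par}
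\end{equation}
where $c_0$ is a small constant. With $\rho=\sqrt{1-s^2}$ define
\[
{\cal K}(Y,y)=\sum_{|\ii|\leq2T}\rho^{|\ii|}h_\ii(Y)h_\ii(y),\qquad
\cL[f]=\E_\omega\big[f\,{\cal K}(Y,y)\mid\Omega\big].
\]
For each $G$ this is a linear functional on functions of $\omega$. The bounds below are uniform in $u$ and $\Omega$.

\begin{lemma}\label{lem:est}
Let $w=w(\omega)$ satisfy $|w|\leq1$, let $1\leq j\leq T/2$, and let $\varphi=\varphi(\omega)\in\R^r$ satisfy $|\varphi|^2\leq4r$ on $\Omega$. Suppose that $w$ and $\varphi$ do not depend on $G$. Then
\begin{align}
\E_G(\cL[1]-1)^2&=o(1),\label{eq:e1}\\
\E_G\big|\cL[w\,v^{\otimes2j}]\big|^2&\leq(Cjn)^j,\label{eq:e2}\\
\E_G\big(\cL[w\,e_\mu^{2j}]\big)^2&\leq s^{-1}(Cs^2j)^{2j}+n^{Cj}\exp(-T),\label{eq:e3}\\
\big\|(\cL[\varphi\varphi^T])_-\big\|_2&\leq Cr^4s^{-4}\exp(-cs^{2+4/q}T/\log^2n).\label{eq:e4}
\end{align}
\end{lemma}
\begin{proof}
In $L^2(\nu)$, the function $h_0=1$ is orthogonal to $h_1$ and $h_2$. So the operator $\sum_{i\leq2}z^ih_i\otimes h_i$ has norm $1$ for $0\leq z\leq z_0$, where $z_0>0$ is a small constant. By (\ref{eq:mehler}), the terms with $i\geq3$ add at most $Cz^3$. Taking tensor powers gives $\sum_\ii z^{|\ii|}(\E fh_\ii(Y))^2\leq\exp(Cmz^3)\E f^2$ for every $f=f(Y)$. With $z=z_0(k/m)^{1/3}$ we get, for $k\leq m$,
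\begin{equation}
\sum_{|\ii|=k}(\E fh_\ii(Y))^2\leq A_k\E f^2,\qquad A_k=(Cm/k)^{k/3},\quad A_0=1.\label{eq:bessel}
\end{equation}
We take $C$ large enough that $A_k$ is increasing in this range.

Let $x'$ be an independent copy of $x$. Put $R=v^Tv'/(|v||v'|)$ if both satisfy (\ref{eq:norm}), and $R=0$ otherwise. The summands of $v^Tv'$ are independent, bounded and centered, so $\E(v^Tv')^{2k}\leq(Ckn)^k$. By (\ref{eq:par}), for $1\leq k\leq2T$,
\begin{equation}
B_k:=A_k(\E R^{2k})^{1/2}\leq\big(C\sigma^{-2}(k/n)^{1/6}\big)^k\leq(100q)^{-k}.\label{eq:Bk}
\end{equation}
Set $B_0=1$. Let $F_\omega$ be polynomials on $\R^m$ that vanish for $\omega\notin\Omega$, and put $\bar F_x=\E_YF_{(x,Y)}$. When $x$ and $x'$ satisfy (\ref{eq:norm}), the vectors $y,y'$ are standard Gaussian with correlation $R$. Hence
\begin{equation}
\E_G\big(\E_\omega F_\omega(y)\big)^2=\sum_k\E_{x,x'}\big[R^k\langle\bar F_x^{(k)},\bar F_{x'}^{(k)}\rangle\big],\label{eq:second}
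\end{equation}
and the $k$-th term is the contribution of level $k$ in $G$.

Put $\tilde w=w1_\Omega/\Pr(\Omega)$ and take $F_\omega=\tilde w\,{\cal K}(Y,\cdot)$. By (\ref{eq:bessel}), $\|\bar F_x^{(k)}\|_2^2\leq4A_k$, so level $k$ of $\cL[w]$ has squared norm at most $4B_k$. Level $0$ of $\cL[1]$ equals $1$, and $B_k\to0$ for each fixed $k\geq1$. Together with (\ref{eq:Bk}), this proves (\ref{eq:e1}). Inserting $v^{\otimes2j}$ and summing over its entries multiplies the integrand in (\ref{eq:second}) by $(v^Tv')^{2j}$. The Cauchy--Schwarz inequality then gives (\ref{eq:e2}).

For (\ref{eq:e3}) take $F_\omega=\tilde wQ{\cal K}$, where $Q(y_\mu)=(|v|y_\mu/\sqrt n-\sigma Y_\mu)^{2j}$. On levels $k\leq2T-2j$, nothing changes if ${\cal K}$ is replaced by the full product of Mehler kernels. Condition on $Y_\mu$ and apply (\ref{eq:bessel}) to the other coordinates. For these levels we get
\[
\|\bar F_x^{(k)}\|_2^2\leq4A_k\max_{Y_\mu}\|Q\,k_\rho(Y_\mu,\cdot)\|_2^2
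\leq CA_ks^{-1}\max_{Y_\mu}\E_ZQ(\rho Y_\mu+sZ)^2\leq A_ks^{-1}(Cs^2j)^{2j}.
\]
The second step uses (\ref{eq:mehler}). The third uses $Q(\rho Y_\mu+sZ)\leq(Cs(1+|Z|))^{2j}$, which holds because (\ref{eq:norm}) and (\ref{eq:par}) give $\big||v|/\sqrt n-\sigma\big|\leq s$. Summing with (\ref{eq:Bk}) gives the first term of (\ref{eq:e3}).

For the higher levels, split $\bar F_x$ according to the two values of $Y_\mu$. Each part is $Q$ times a polynomial of degree at most $2T$ whose squared $L^2$ norm is at most $4\sum_{k\leq2T}A_k$. H\"older's inequality and hypercontractivity give $\|\bar F_x\|_2^2\leq n^{Cj}9^TA_{2T}$. Moreover $A_{2T}\leq n^{Cj}A_{2T-2j}$ and $|R|\leq1$. So these levels contribute at most $n^{Cj}9^TB_{2T-2j}\leq n^{Cj}(9/200)^T$. This proves (\ref{eq:e3}).

Finally, let $M(G)$ be defined like $\cL[\varphi\varphi^T]$, but with $\rho=1$. Then $\cL[\varphi\varphi^T]=P_\epsilon M$, where $\epsilon=-\log\rho\in[s^2/2,1]$. At $\rho=1$ the kernel ${\cal K}$ reproduces polynomials of degree at most $2T$. If $B(G)$ has degree at most $T$, then $\E_G[|B^T\varphi|^2\mid y]$ is such a polynomial in $y$. Therefore
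\[
\langle M,BB^T\rangle=\E_\omega\Big[\E_G\big[|B(G)^T\varphi(\omega)|^2\mid y=Y\big]\Bigm|\Omega\Big]\geq0,
\]
and $M$ is $T$-positive. The level bounds above also hold at $\rho=1$. So each entry of $M$ has $L^q$ norm at most $8r\sum_k(q-1)^{k/2}B_k^{1/2}\leq Cr$, and $\|M\|_q\leq Cr^2$. Theorem \ref{thm:smooth} gives (\ref{eq:e4}).
\end{proof}

\section{Semidefinite relaxations of subexponential size}
\label{sec:sdp}

Let $V$ satisfy $\log\dim V=o(n/\log^2n)$. We allow $V$ to be chosen, measurably, after $o(n)$ queries to $H$. Fix $\delta\in(0,1)$. Continue these queries as in Lemma \ref{lem:sep} with $\lambda=\delta$, and use Section \ref{sec:plant} with $\eta=\delta$. Define
\[
t(Y)=(Hu/\sqrt n-\kappa\1)_++\sigma(Y+\eta\1)\geq0,\qquad z=(\kappa\1-Hu/\sqrt n)_++\sigma\eta\1 .
\]
The map $t(\cdot)$ and the vector $z$ are determined by the transcript. With high probability $|z|\leq\xi_{box}+C_1\delta\sqrt n$, where $C_1$ depends only on $\alpha$. Since $H=G+\Delta$,
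\[
Hx/\sqrt n-\kappa\1-t(Y)=-z+e+\Delta v/\sqrt n .
\]
Put
\[
F^*(\omega)=(1+\delta)|z|^2+(2+2/\delta)\big(|e|^2+|\Delta v|^2/n\big).
\]
Then $F^*-F_H(x,t(Y))$ is a positive semidefinite quadratic form in $(z,e,\Delta v)$, and so is a sum of squares of affine functions of $\omega$. With high probability $F^*\leq Cn$ for all $\omega$.

Consider the span of the affine functions of $\omega$ and the functions $p(x,t(Y))$ with $p\in V$. Let $\varphi=(\varphi_1,\dots,\varphi_r)$ be an orthonormal basis of it for the law of $\omega$, chosen from the transcript. Let $\Omega$ be the set where (\ref{eq:norm}) holds and $|\varphi|^2\leq4r$. By Markov's inequality, $\Pr(\Omega)\geq1/2$. Take $q=2$ and $T=\lfloor cn\rfloor$ in (\ref{eq:par}). By (\ref{eq:e3}) with $j=1$, we can fix $s>0$ so small that $\E_G\big|\cL[|e|^2]\big|\leq\delta^3n$. By (\ref{eq:e4}), with high probability $\cL[\varphi\varphi^T]\succeq-n^{-2}I$.

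Suppose now that $\gamma\geq0$ and $F_H-\gamma$ is a sum of squares from $V$. Then $F^*-\gamma=\varphi^TQ\varphi$ for some $Q\succeq0$, and $\tr Q=\E_\omega(F^*-\gamma)\leq Cn$. Applying $\cL$ gives
\[
\gamma\,\cL[1]\leq\cL[F^*]+C/n .
\]
With probability at least $1-\delta$ we have $\cL[|e|^2]\leq\delta^2n$. With high probability we also have
\[
\cL[|\Delta v|^2]/n\leq|\Delta^T\Delta|\,\big|\cL[vv^T]\big|/n\leq C_0^2\sqrt{{\rm rank}\,\Delta}\;\big|\cL[vv^T]\big| .
\]
The right side is $o(n)$ in probability, by (\ref{eq:e2}) with $j=1$ and ${\rm rank}\,\Delta=o(n)$. Using (\ref{eq:e1}), we conclude that with probability at least $1-\delta-o(1)$,
\begin{equation}
\cert_V(H)\leq(1+\delta)(\xi_{box}+C_1\delta\sqrt n)^2+5\delta n.\label{eq:cert}
\end{equation}
This gives the first main result.

\begin{theorem}\label{thm:sdp}
Fix a finite alphabet $\A$, a margin $\kappa\in\R$ and a density $\alpha>0$. Let $V$ be a space of functions on $\A^n\times\R_+^m$ of dimension $\exp(o(n/\log^2n))$. It may be fixed in advance or chosen after $o(n)$ queries to $H$. Then for every $\epsilon>0$, with high probability,
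\[
\cert_V(H)\leq\xi_{box}^2+\epsilon n .
\]
In particular, if $\alpha<\alpha_{box}(\kappa)$, then $\cert_V(H)\leq\epsilon n$ with high probability.
\end{theorem}
\begin{proof}
We have $\xi_{box}=O(\sqrt n)$ with high probability, and $\delta$ in (\ref{eq:cert}) is arbitrary. The last statement follows from Lemma \ref{lem:box}(a).
\end{proof}

By (\ref{eq:V0}), a space of dimension $O(n)$ already certifies $\xi_{box}^2$. Enlarging it almost to the size of an exhaustive search gains nothing to leading order. For example, $V$ may consist of all polynomials of degree at most $n/\log^3n$ in the $x_i$ and $\sqrt{t_\mu}$.

\section{Sum-of-squares refutations}
\label{sec:sos}

Theorem \ref{thm:sdp} does not rule out an identity (\ref{eq:ref}). Such an identity may multiply by the constraints, use huge coefficients, and exploit a single violated pattern. To exclude it we need a functional that is exactly positive and satisfies every constraint.

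Say that a linear functional $\tE$ on functions on $\{a,b\}^n$ is \emph{positive in degree $D$} if $\tE1=1$ and $\tE p^2\geq0$ whenever $\deg p\leq D$. Say that it \emph{confines} $f$ to $[l,l']$ if, for all such $p$, also $\tE[p^2(f-l)]\geq0$ and $\tE[p^2(l'-f)]\geq0$. A sum of confined functions is confined to the sum of the intervals.

\subsection{Removing the errors}

\begin{lemma}\label{lem:exact}
In the setting of Section \ref{sec:plant}, let $\sigma^2\geq\log^{-5}n$ and $D=\lfloor\sqrt n/\log^{25}n\rfloor$. With high probability there is a functional $\tE$, positive in degree $D$, that confines every $(Gv)_\mu/\sqrt n$ to $[-4\eta,4/\eta]$ and every $z^Tv$ with $|z|\leq1$ to $[-3n^{2/5},3n^{2/5}]$.
\end{lemma}
\begin{proof}
Let $\Omega$ be given by (\ref{eq:norm}) and take
\[
q=\log n,\qquad T=\lfloor n/\log^{37}n\rfloor,\qquad j=\lfloor\sqrt n/\log^{23}n\rfloor,\qquad s^2=\frac1{j\log n},\qquad\theta=\exp(-j).
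\]
These satisfy (\ref{eq:par}). Moreover $n^D=\exp(o(j))$ and $s^{2+4/q}T/\log^2n\geq cj\log^6n$.

The variable $\omega$ ranges over a product of two-point sets. Let $\chi_S$ be the characters of this cube, and let ${\rm av}$ denote the uniform average. Apply (\ref{eq:e4}) to the characters of degree at most $D+j$. With high probability,
\begin{equation}
\cL[f]\geq-\exp(-j\log^2n)\,{\rm av}f\label{eq:apos}
\end{equation}
for every sum $f$ of squares of polynomials in $\omega$ of degree at most $D+j$. We may also assume that $\cL[1]\geq1/2$ and $\max|G_{\mu i}|\leq\log n$. Below, $p$ is any polynomial in $x$ of degree at most $D$ with ${\rm av}\,p^2=1$.

\emph{Approximate confinement.} By (\ref{eq:e3}) and (\ref{eq:e2}), both $\cL[\chi_S(e_\mu/\eta)^{2j}]$ and $|\cL[\chi_S(v/n^{2/5})^{\otimes2j}]|$ have second moment at most $\theta^4$. So with high probability their absolute values, summed over all $\mu$ and all $S\subset\{1,\dots,n\}$ with $|S|\leq2D$, total at most $\theta$. The Fourier coefficients of $p^2$ are bounded by $1$. Hence $|\cL[p^2\ell^{2j}]|\leq\theta$, simultaneously for all $p$, all $\ell=\pm e_\mu/\eta$, and all $\ell=z^Tv/n^{2/5}$ with $|z|\leq1$.

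The univariate polynomial $1+\ell+\ell^{2j}$ is nonnegative on $\R$, so it is a sum of squares. Also $|\ell|\leq n$ on the cube. Thus (\ref{eq:apos}) gives $\cL[p^2(1+\ell)]\geq-2\theta$. Now let $f$ be any of
\[
2\eta+(Gv)_\mu/\sqrt n,\qquad2/\eta-(Gv)_\mu/\sqrt n,\qquad\eta(1+z^Tv/n^{2/5}).
\]
Each equals $\eta(1+\ell)$ plus a bounded nonnegative function of a single $Y_\mu$. The latter is the square of an affine function. Therefore
\begin{equation}
\cL[p^2f]\geq-C\theta.\label{eq:acon}
\end{equation}

\emph{Strict positivity.} Let $p^F$ denote $p$ with the coordinates in $F$ flipped. Let $F$ range over the $r_0=\exp(o(j))$ subsets of $\{1,\dots,n\}$ of size at most $D$. For $|U|\leq D$,
\[
\sum_{S\supset U}\hat p(S)\chi_S=2^{-|U|}\sum_{F\subset U}(-1)^{|F|}p^F .
\]
By M\"obius inversion, $\hat p(S)\chi_S$ is a combination of the $p^F$ with coefficients bounded by $r_0$. By (\ref{eq:apos}), the quadratic form $g\mapsto\cL[g^2]+\theta\,{\rm av}\,g^2$ is positive semidefinite on polynomials of degree at most $D$. The triangle inequality for this form gives $\hat p(S)^2/2\leq r_0^3\sum_F(\cL[(p^F)^2]+\theta)$. Summing over $S$ yields
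\begin{equation}
\sum_F\cL[(p^F)^2]\geq\frac1{4r_0^4}.\label{eq:strict}
\end{equation}

\emph{The functional.} Define $\tE g=\sum_F\cL[g^F]/(r_0\cL[1])$. It is positive in degree $D$ by (\ref{eq:strict}). For each $f$ above, $f^F-f=\sum_{i\in F}d_i\chi_i$, where
\[
\sum_i|d_i|\leq2\max\big(D\log n/\sqrt n,\ \sqrt D/n^{2/5}\big)\leq\eta .
\]
Since $1\pm\chi_i=(1\pm\chi_i)^2/2$, the function $f^F-f+\eta$ is a sum of squares of affine functions, and it is at most $2\eta$. Write $f^F+2\eta=f+(f^F-f+\eta)+\eta$. Applying (\ref{eq:acon}), (\ref{eq:apos}) and (\ref{eq:strict}) to the three terms gives
\[
\sum_F\cL[(p^F)^2(f^F+2\eta)]\geq\frac{\eta}{4r_0^4}-Cr_0\theta>0 .
\]
So $\tE[p^2(f+2\eta)]\geq0$, which gives the stated intervals.
\end{proof}

\subsection{Products of constraints}

\begin{lemma}\label{lem:prod}
Let $\tE$ be positive in degree $D$ and confine the affine functions $c_1,\dots,c_k$ to $[1,K]$, where $K>1$. There is a constant $C_K$ such that $\tE[p^2c_1\cdots c_k]\geq0$ whenever $\deg p+C_Kk\log(2k)\leq D$.
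\end{lemma}
\begin{proof}
By the Markov--Luk\'acs theorem \cite[\S1.21]{Sze}, a polynomial $g$ of degree at most $2d+1$ that is nonnegative on $[1,K]$ equals $(t-1)g_1+(K-t)g_2$. Here $g_1,g_2$ are sums of squares of polynomials of degree at most $d$. Hence $\tE[f^2g(c_i)]\geq0$ when $\deg f+d\leq D$.

Let $Q$ be a Taylor polynomial of $\sqrt t$ at $K$, of degree $O_K(\log2k)$, with $|t-Q(t)^2|\leq1/(4k)$ on $[1,K]$. Put $Q_i=Q(c_i)$ and $R_i=c_i-Q_i^2$. For all $f$ of the degrees that occur below,
\[
\tE(fR_i)^2\leq(4k)^{-2}\,\tE f^2,\qquad\tE f^2\leq\tfrac43\,\tE(fQ_i)^2 .
\]
Expand $\prod_i(Q_i^2+R_i)$. For $U\subset\{1,\dots,k\}$ and $f=p\prod_{i\notin U}Q_i$, the Cauchy--Schwarz inequality gives
\[
\Big|\tE\Big[f^2\prod_{i\in U}R_i\Big]\Big|\leq(4k)^{-|U|}\,\tE f^2\leq(3k)^{-|U|}\,\tE\Big(p\prod_{i=1}^kQ_i\Big)^2 .
\]
The last expectation is the term $U=\emptyset$. It dominates the sum of the others, because $(1+\frac1{3k})^k-1<1$.
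\end{proof}

\subsection{Repairing the remaining violations}

Let $\alpha<\alpha_{box}(\kappa)$. By (\ref{eq:alpha}) we can fix $\eta\in(0,1)$ with $\alpha<\alpha_{box}(\kappa+6\eta)$. Split $H=(H_1,H_2)$, where $H_2$ has $n_2=\lfloor n/\log^2n\rfloor$ columns and $H_1$ has $n_1=n-n_2$. After rescaling, the pattern constraints are $(Hx)_\mu/\sqrt{n_1}-\kappa_1$, where $\kappa_1=\kappa\sqrt{n/n_1}\to\kappa$.

Apply Lemma \ref{lem:sep} to $H_1$, with margin $\kappa+6\eta$, no earlier queries, and $\lambda=\log^{-4}n_1$. This gives $u$ and $H_1=G+\Delta$. With $\Delta_\mu$ denoting a row of $\Delta$, put
\[
w=\big((\kappa+6\eta)\1-H_1u/\sqrt{n_1}\big)_+,\qquad d_\mu=3n_1^{-1/10}|\Delta_\mu|,\qquad z=w+2d+\1/n .
\]
By Lemmas \ref{lem:box}(a) and \ref{lem:sep}, with high probability $|w|\leq C\sqrt n/\log^4n$ and $|d|\leq Cn^{2/5}\log^4n$. Hence $|z|\leq C\sqrt n/\log^4n$.

The vector $z$ is independent of $H_2$. We choose the last $n_2$ weights by a weighted majority vote, as in \cite{KimRoc98,DinSun19}. Let $\hat z=z/|z|$ and ${\bf h}=H_2^T\hat z$. Set $x_i'=b$ if ${\bf h}_i>0$, and $x_i'=a$ otherwise. Then
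\[
H_2x'=({\bf h}^Tx')\hat z+(I-\hat z\hat z^T)H_2x' .
\]
With high probability ${\bf h}^Tx'\geq cn_2\geq|z|\sqrt{n_1}$. Given $z$ and ${\bf h}$, the second term has centered Gaussian coordinates of variance at most $n_2$. Their maximum modulus is $O(\sqrt{n_2\log n})=o(\sqrt n)$ with high probability. So $H_2x'/\sqrt{n_1}\geq z-o(1)\1$, and for all $\mu$
\[
\gamma_\mu:=(H_1u+H_2x')_\mu/\sqrt{n_1}-\kappa_1\geq5\eta+2d_\mu .
\]

Fix the last $n_2$ weights at $x'$. On the first $n_1$ weights use the functional of Lemma \ref{lem:exact}, which applies by Lemma \ref{lem:sep}(a),(b). The constraint of pattern $\mu$ becomes
\[
\gamma_\mu+(Gv)_\mu/\sqrt{n_1}+\Delta_\mu v/\sqrt{n_1}.
\]
Lemma \ref{lem:exact} covers all directions at once, so it confines the last term to $[-d_\mu,d_\mu]$ even though $\Delta$ depends on $G$. The constraint is therefore confined to
\begin{equation}
[l_\mu,Kl_\mu],\qquad l_\mu=\gamma_\mu-4\eta-d_\mu\geq\eta+d_\mu,\qquad K=3+8/\eta^2.\label{eq:conf}
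\end{equation}
We arrive at the second main result.

\begin{theorem}\label{thm:sos}
Fix a finite alphabet $\A$, a margin $\kappa\in\R$ and a density $\alpha>0$. The following hold with high probability.

(a) If $\alpha<\alpha_{box}(\kappa)$, then (\ref{eq:prob}) has no sum-of-squares refutation of degree at most $\sqrt n/\log^{27}n$.

(b) If $\kappa>0$ and $\alpha>\alpha_{box}(\kappa)$, then (\ref{eq:prob}) has a refutation of degree $1$. If $\A=\{\pm1\}$, $\kappa=0$ and $\alpha>\alpha_{box}(0)=2$, then it has a refutation of degree $3$.

(c) If $\kappa>0$, the interval $(\alpha_\A(\kappa),\alpha_{box}(\kappa))$ is nonempty, and (\ref{eq:prob}) is infeasible for $\alpha$ in this interval.
\end{theorem}
\begin{proof}
For (a), apply the functional just constructed to (\ref{eq:ref}). It annihilates the second sum. On $\{a,b\}$, the constraints $x_i-a$ and $b-x_i$ are squares of affine functions, so they can be absorbed into $p$. Divide each pattern constraint by $l_\mu$. By (\ref{eq:conf}) and Lemma \ref{lem:prod}, every term of the first sum has a nonnegative value. The degree condition holds because $\deg p+C_Kk\log(2k)=O(\sqrt n/\log^{26}n)$. We get $-1\geq0$, a contradiction.

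The first part of (b) follows from Lemma \ref{lem:box}(b) and Farkas' lemma. At $\kappa=0$ the ratio in (\ref{eq:alpha}) is $2(\E hX)^2/\E X^2\leq2$. The projection of $\tau h$ onto $[-1,1]$ approaches this value as $\tau\to0$, so $\alpha_{box}(0)=2$. For $\alpha>2$, Wendel's theorem \cite{Wen62} shows that with high probability no closed half-space through the origin contains all rows of $H$. Then $x_1$ and $-x_1$ are both nonnegative combinations of the pattern constraints, and
\[
(1-x_1)^2x_1+(1+x_1)^2(-x_1)+4(x_1^2-1)=-4
\]
gives a refutation of degree $3$. Part (c) is Lemma \ref{lem:box}(b),(c).
\end{proof}

Informally, these proof systems see only the two endpoints of the alphabet. For $\pm1$ weights at zero margin, storage fails from $\alpha\approx0.833$ on. The union bound shows this for $\alpha>1$, and Gaussian comparison shows it for $\alpha>4/\pi$. Low-degree refutations appear only at $\alpha=2$, the capacity of unconstrained weights. For $0/1$ weights and $\kappa\downarrow0$, the bound of \cite{Sto13} is about $0.809$, while the threshold (\ref{eq:alpha}) tends to $1$. For digital perceptrons with fixed extreme weights, the threshold does not depend on the number of levels.

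\section{Conclusion}
\label{sec:conc}

The box-constrained perceptron entered \cite{GutSte90,Sto13} as a limit of discrete perceptrons with many levels. We have shown that its capacity has an exact meaning for each single discrete perceptron, including the binary one. At positive margin, it is the density at which sum-of-squares and semidefinite methods begin to prove that the patterns cannot be stored.

Our results have three limitations. First, for exact refutation we reach degree $n^{1/2-o(1)}$, although we expect linear degree to be necessary. The nearly exponential bound is proved only for certificates on the violation $\xi$. Second, the patterns are Gaussian, which is used both in the conditioning and in the planting. Third, the theorems concern two families of certificates and do not cover all efficient algorithms. Lattice methods can outperform sum of squares on some related problems at exponentially small scales \cite{Ven22}. Whether any polynomial-time method refutes the $\pm1$ perceptron at zero margin for some $\alpha<2$ remains open.

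\end{document}
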